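# Sharp Convergence Rates of the Decomposition Algorithm for the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition algorithm of Yuan, Shen and Zheng minimizes a generalized Rayleigh quotient over sparse vectors by re-optimizing $k$ coordinates at a time. Its convergence theorem assumes bounded iterates and gives the rate $O(1/T)$ for the best squared step among $T$ iterations. We remove the assumption and prove the rate $O(T^{-4/3})$. The constant involves no spectral gap and is polynomial in the dimension, the conditioning and the number of candidate working sets. A Klee–Minty-type example shows that no bound of this form has a larger exponent. In fixed dimension the worst-case rate is $\Theta(T^{-2})$. We also prove that the whole sequence converges linearly with probability one, and we correct the original description of its limit.

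## 1. Introduction

We study the problem

$$\min_{x\in\Omega} f(x)\triangleq\frac{x^TAx}{x^TCx},\qquad \Omega\triangleq\{x\in\mathbb R^n: x\ne0,\ \|x\|_0\le s\},\tag{1}$$

where $A$ is symmetric, $C\succ0$ and $1\le s\le n$. It includes the sparse versions of principal component analysis, Fisher discriminant analysis (FDA) and canonical correlation analysis.

Yuan, Shen and Zheng [1] attack (1) by choosing $k$ coordinates and solving a proximal subproblem in them globally. Their Theorem 2 assumes that the iterates remain bounded and away from zero. It states that the steps tend to zero and that the algorithm converges to a block stationary point. Its proof sums a sufficient decrease inequality and obtains the rate $O(1/T)$.

Later work treats convex objectives [2] and coordinate methods for other fractional programs [3]. In the nonconvex case, the global rate in [3] is again $O(1/T)$, with a bounded denominator. Zhang and Li [4] and Boţ, Dao and Li [5] show that the sparse generalized eigenvalue problem has Kurdyka–Łojasiewicz (KL) exponent $1/2$. They deduce asymptotic linear convergence of deterministic proximal methods to critical points. Almost sure convergence of randomized block methods with block-separable constraints is studied in [6].

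Two other lines of work are close to our proofs. Without sparsity, the spectrum gives explicit rates for steepest descent [7] and random-plane iterations [8]. For $\ell_0$-penalized convex problems, [2, 9] multiply the number of support changes by the work per support. There the penalty keeps nonzero entries above a fixed threshold, which the constraint in (1) does not do.

These results leave three limitations. **(i)** To our knowledge, no global rate better than $O(1/T)$ is known for the algorithm of [1]. **(ii)** The KL rates concern other algorithms and do not bound the time before linear convergence begins. **(iii)** Vanishing steps imply neither boundedness nor convergence of the iterates.

**Contributions:** **(i)** We prove the rate $O(T^{-4/3})$ with a polynomial constant, the rate $O(T^{-2})$ in fixed dimension, and better bounds under spectral gaps (Section 6). The main new tool charges support changes to the $n$ eigenvalues of $(A,C)$ (Section 5). **(ii)** We show that both exponents are optimal (Section 7). **(iii)** We prove almost sure linear convergence from every starting point (Section 6). **(iv)** We give counterexamples to two claims of [1, Theorem 2] and repair them (Sections 3, 4 and 6).

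**Notation:** The norm $\|\cdot\|$ is Euclidean, and $\|x\|_C^2\triangleq x^TCx$. The proximal parameter is $\theta>0$. Scaling $A$, $C$ and $\theta$ together does not affect the algorithm, so we assume $\kappa^{-1}I\preceq C\preceq I$. The eigenvalues of $(A,C)$ are $\lambda_1\le\dots\le\lambda_n$. We put $W\triangleq\lambda_n-\lambda_1$ and $L\triangleq W+\theta$, and $f^*$ is the optimal value of (1). We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$.

## 2. Generalized Eigenvalue Problems

For an index set $S$, let $\Lambda_S$ be the set of eigenvalues of $(A_{SS},C_{SS})$. For $\rho$ in its convex hull, let $a\le\rho\le b$ be the nearest elements of $\Lambda_S$ on each side. Define

$$v_S(\rho)\triangleq(\rho-a)(b-\rho)\ \ge\ \operatorname{dist}(\rho,\Lambda_S)^2.$$

We drop the subscript when $S=\{1,\dots,n\}$. The residual at $x$ is $r\triangleq(A-f(x)C)x/\|x\|_C$. The next lemma is the Temple–Kato inequality [10]. It is used near an extreme eigenvalue in [8]; we use it at every level.

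**Lemma 1.** If $x\neq0$ and $\operatorname{supp}x\subseteq S$, then $v_S(f(x))\le\kappa\|r_S\|^2$. Also, $\|r\|\le W/2$.

*Proof.* Let $\|x\|_C=1$, and let $c_i$ be the coefficients of $x_S$ in a $C_{SS}$-orthonormal eigenbasis. Let $X$ equal the $i$-th eigenvalue with probability $c_i^2$. Its mean is $f(x)$. Its variance is $r_S^TC_{SS}^{-1}r_S$, which lies between $\|r_S\|^2$ and $\kappa\|r_S\|^2$. Since $X$ avoids $(a,b)$,

$$0\le\mathbb E(X-a)(X-b)=\operatorname{Var}X-v_S(f(x)).$$

For the second claim, take $S=\{1,\dots,n\}$ and use $\operatorname{Var}X\le W^2/4$. ∎

## 3. The Decomposition Algorithm

**Definition 1.** (Block Gain) For $x,y\in\Omega$, put $\Phi_\theta(y;x)\triangleq f(y)+\theta\|y-x\|^2/\|y\|_C^2$. The gain of an index set $B$ is

$$G_B^\theta(x)\triangleq f(x)-\inf\{\Phi_\theta(y;x): y\in\Omega,\ y_i=x_i\text{ for }i\notin B\},$$

and $G_j^\theta(x)\triangleq\max_{|B|\le j}G_B^\theta(x)$. We call $x$ *block-$j$ optimal* if $G_j^0(x)=0$, that is, if no feasible change of $j$ coordinates lowers $f$. We omit the superscript when it is clear.

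**Algorithm 1** ([1], with inexact solves). Choose $x^0\in\Omega$. For $t=0,1,\dots$:

- **(S1)** Choose a working set $B^t$ of size $k$.
- **(S2)** Choose $x^{t+1}\in\Omega$, equal to $x^t$ outside $B^t$, with $\Phi_\theta(x^{t+1};x^t)\le f(x^t)-\frac12G_{B^t}(x^t)$.

The only randomness is in the working sets. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $B^0,\dots,B^{t-1}$. Put

$$\rho_t\triangleq f(x^t),\qquad\Delta_t\triangleq\rho_t-\rho_{t+1},\qquad\ell_t\triangleq\frac{\|x^{t+1}-x^t\|}{\|x^{t+1}\|_C}.$$

Step (S2) gives the sufficient decrease inequality

$$\Delta_t\ge\tfrac12G_{B^t}(x^t)+\theta\ell_t^2.\tag{2}$$

We measure stationarity by $\mathcal E_t\triangleq\mathbb E_t\Delta_t$.

**Remarks.** **(i)** The exact minimizer used in [1] satisfies (S2). A point satisfying (S2) exists even when the infimum is not attained.

**(ii)** By (2), $\mathcal E_t\ge\theta\,\mathbb E_t\ell_t^2$. Up to normalization, $\mathbb E_t\ell_t^2$ is the mean squared step bounded in [1]. In our notation, the argument there gives

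$$\mathbb E\min_{t<T}\mathcal E_t\le W/T.\tag{3}$$

**(iii)** With fixed $\theta$, the limit need not be block-$k$ optimal, contrary to [1, Theorem 2]. Take $n=k=2$, $s=1$, $C=I$, $A=\operatorname{diag}(0,-\theta/2)$ and $x^0=e_1$. Every other feasible $y$ has $\Phi_\theta(y;e_1)>0$. The algorithm therefore stays at $e_1$, although $f(e_2)<f(e_1)$.

## 4. Finding the Working Set

Call iteration $t$ *$j$-good* if $G_{B^t}(x^t)\ge G_j(x^t)$. We describe a strategy by constants $p_j$ such that always $\mathbb P_t(t\text{ is }j\text{-good})\ge p_j$. A 2-good iteration is also 1-good.

- **Random Strategy.** Draw $B^t$ uniformly. Then $p_j=\binom kj/\binom nj$ for $j\le k$.
- **Mixed Strategy.** Choose $k-i$ coordinates by any deterministic rule, and $i\ge2$ further coordinates uniformly. We can take $p_2=\binom i2/\binom n2$. This covers the combination of random and swapping selection in [1].
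- **Greedy Strategy.** Let $B^t$ contain a pair of largest gain, in the spirit of the sparse-simplex method [11]. Then $p_2=1$.

The pure swapping strategy of [1] ranks pairs by the value obtained when one entry is set to zero and a zero entry is optimized. It can stall at a noncritical point. Take $n=4$, $s=3$, $k=2$, $C=I$, $x^0=(1,1,1,0)$ and

$$x^TAx=(x_1-x_2)^2+2(x_2-x_3)^2+x_2^2-x_3^2+2x_4^2.$$

Here $f(x^0)=0$. Exchanging coordinate 1, 2 or 3 for coordinate 4 gives the best values $1/2$, $1$ and $3/2$, so the strategy selects $\{1,4\}$. On this block the numerator is $(x_1-1)^2+2x_4^2$, so the iterate never moves. Yet $\partial_2f(x^0)=2/3$. The greedy strategy is a deterministic replacement.

## 5. Progress in the Subproblem

Let $\tau$ be the smaller of $1$ and the $s$-th largest of the numbers $|x_i|/\|x\|_C$. Put

$$\alpha\triangleq\frac1{5\kappa sL},\qquad\beta\triangleq\frac{\theta}{24\kappa nL^2}.$$

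**Lemma 2.** Let $x\in\Omega$. The following hold for every proximal parameter in $[0,\theta]$.

**(i)** If $x_i\ne0$ or $\|x\|_0<s$, then $r_i^2\le\frac94LG_{\{i\}}(x)$. Hence $\frac12G_1(x)\ge\alpha v_S(f(x))$ for every $S\supseteq\operatorname{supp}x$ of size $s$.

**(ii)** For every $j$, we have $r_j^2\le6LG_2(x)+2L^2\tau^2$.

*Proof.* Gains are scale-invariant, so let $\|x\|_C=1$. Since $A-f(x)C\preceq WI$,

$$\Phi(x+d;x)-f(x)\le\frac{2r^Td+L\|d\|^2}{\|x+d\|_C^2}.\tag{4}$$

**(i)** Take $d=-r_ie_i/L$. Lemma 1 gives $\|d\|\le1/2$, so $x+d\in\Omega$. The numerator in (4) is $-r_i^2/L$ and the denominator is at most $9/4$. For the second claim, sum over $i\in S$ and use Lemma 1.

**(ii)** By (i), we may assume $\|x\|_0=s$ and $x_j=0$. We may also assume $\tau<|r_j|/L\le1/2$. Choose $i$ with $|x_i|=\tau$, and take $d=-x_ie_i-r_je_j/L$. Then $\|d\|^2\le1/2$, so $x+d\in\Omega$ and the denominator in (4) is below 3. The numerator is

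$$-2r_ix_i+L\tau^2-r_j^2/L\ \le\ r_i^2/L+2L\tau^2-r_j^2/L.$$

Thus $r_j^2\le r_i^2+2L^2\tau^2+3LG_2(x)$. Apply (i) to $r_i$. ∎

The next lemma rests on two alternatives. If all $s$ entries are large, changing the support has a large proximal cost. If one is small, it can be exchanged for any other coordinate, so the full residual controls the gain.

**Lemma 3.** (Support Changes) At every iteration,

$$p_2\,\mathbb P_t(\operatorname{supp}x^{t+1}\ne\operatorname{supp}x^t)\le\mathbb P_t\big(\Delta_t\ge\beta v(\rho_t)\big).$$

*Proof.* We first show that a support change implies

$$\Delta_t\ge\theta\tau^2/4.\tag{5}$$

Let $\|x^t\|_C=1$. If $\tau>0$, then $\|x^t\|_0=s$, so some entry is set to zero. The step $d$ then has $\|d\|\ge\tau$. Hence $\ell_t\ge\|d\|/(1+\|d\|)\ge\tau/2$, and (2) gives (5).

Lemmas 1 and 2(ii) give $v(\rho_t)\le6\kappa nLG_2(x^t)+2\kappa nL^2\tau^2$. If the first term is at least $v(\rho_t)/2$, every 2-good iteration has $\Delta_t\ge\beta v(\rho_t)$ by (2). The right side of the claim is then at least $p_2$. Otherwise the second term is at least $v(\rho_t)/2$, and every support change has $\Delta_t\ge\beta v(\rho_t)$ by (5). ∎

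## 6. Convergence Analysis of Algorithm 1

The proofs of the theorems are in the Appendix. We first bound $N(\epsilon)\triangleq\#\{t\ge0:\Delta_t\ge\epsilon\}$, for which summing (2) gives only $W/\epsilon$.

**Theorem 1.** (Iteration Complexity) Let $p\triangleq p_2>0$ and $0<\epsilon\le L$. Put

$$Q\triangleq\frac{\kappa sL}{p\epsilon},\qquad P\triangleq\frac{\kappa nL^2}{p\theta},\qquad H(\epsilon)\triangleq1+\log_2\frac L\epsilon.$$

**(i)** Always, $\mathbb EN(\epsilon)\lesssim n^{3/2}(L/\theta)^{1/2}\,Q^{3/4}$.

**(ii)** Always, $\mathbb EN(\epsilon)\lesssim s\binom ns\,Q^{1/2}$.

**(iii)** If distinct eigenvalues of $(A,C)$ differ by at least $\Gamma\in(0,L]$, then

$$\mathbb EN(\epsilon)\lesssim ns\,(P/\Gamma)\,H(\epsilon)\,Q^{1/2}.$$

**(iv)** If $\gamma\triangleq\lambda_2-f(x^0)>0$, then

$$\mathbb EN(\epsilon)\lesssim\frac{\kappa sLP}{p\gamma^2}\,H(\max\{\epsilon,f^*-\lambda_1\})\,H(\epsilon).$$

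**Remarks.** **(i)** By (2), the expected number of iterates with $G_j(x^t)\ge2\epsilon$ is at most $\mathbb EN(\epsilon)/p_j$. **(ii)** The hypotheses of (iii) and (iv) involve only the spectrum of $(A,C)$, so they can be checked without enumerating supports. **(iii)** In two-class FDA, $-A$ is positive semidefinite of rank one and $\lambda_2=0$. Part (iv) then applies to every start with $f(x^0)<0$.

Our main result improves (3).

**Theorem 2.** (Global Rate) Let $p\triangleq p_2>0$. Suppose that, given the past, $B^t$ is uniform on a family of at most $m$ sets. Then, for all data, all $x^0\in\Omega$ and all $T\ge1$,

$$\mathbb E\min_{t<T}\mathcal E_t\ \lesssim\ \frac{\kappa sL}{p}\,\min\left\{\frac{n^2(L/\theta)^{2/3}m^{1/3}}{T^{4/3}},\ \frac{s^2\binom ns^2m}{T^2}\right\}.$$

**Remarks.** **(i)** The random strategy with $k\ge2$ has $m=\binom nk$ and $p=\binom k2/\binom n2$. The greedy strategy has $m=p=1$, and its bound is deterministic.

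**(ii)** For small $T$, the bound (3) may be better, and some dependence on the dimension is unavoidable. Take the random strategy with $s=1$, $k=2$, $C=I$, $A=-2\theta e_2e_2^T$ and $x^0=e_1$. The iterate moves only when $\{1,2\}$ is drawn, and this set has gain $\theta$. So $\mathbb E\min_{t<T}\mathcal E_t\gtrsim L/T$ at $T=\lceil m/2\rceil$.

For the convergence of the iterates, we let iteration $t$ use a deterministic parameter $\theta_t\in(0,\theta]$.

**Theorem 3.** (Convergence of the Iterates) Suppose $\theta_t\to\bar\theta\ge0$, $\log\theta_t=o(t)$ and $p_1>0$. Let $\gamma_*\in(0,L]$ be a lower bound on the distance between distinct elements of any one set $\Lambda_S$ with $|S|=s$. The following hold almost surely.

**(i)** The sequence converges to a point $\bar x\in\Omega$, and

$$\limsup_{t\to\infty}\|x^t-\bar x\|^{1/t}\le\exp\Big(-\frac{p_1\gamma_*}{10\kappa sL}\Big).$$

**(ii)** Let $j\ge2$ and $p_j>0$. If $\|\bar x\|_0=s$, then $G_j^{\bar\theta}(\bar x)=0$. Otherwise $G_{\lfloor j/2\rfloor}^{\bar\theta}(\bar x)=0$ and $\bar x$ is an eigenvector of $(A,C)$.

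**Remarks.** **(i)** Such a $\gamma_*$ always exists, so the boundedness assumed in [1] holds automatically. The proof of (i) follows the KL pattern of [4, 5], with Lemma 1 as an explicit gradient inequality.

**(ii)** Take the random strategy with $k\ge2$ and $\theta_t=\theta/(t+1)$. The limit is then block-$\lfloor k/2\rfloor$ optimal for all data. It is block-$k$ optimal whenever $(A,C)$ has no eigenvector with fewer than $s$ nonzero entries.

## 7. Worst-Case Examples

Both lower bounds hold for the squared step, and hence for $\mathcal E_t/\theta$.

**Theorem 4.** (Optimality of the Exponents) Let $C=I$ and use the random strategy.

**(i)** For all $2\le s\le n$, $k$, $\theta$ and $T$, there is an instance with $L\le2\theta$ on which every run satisfies

$$\mathbb E_t\ell_t^2\gtrsim\frac{k}{nT^2}\qquad\text{for all }t<T.$$

If $s=2<n$, one can also require $\Gamma\ge\theta/80$.

**(ii)** For every large $d$, there is an instance with $k=n=2+2d(d+1)$, $\theta=d$ and $L=d^{O(1)}$ on which exact solutions exist along the first $8^dd^{-6}$ iterations. Every run that uses them satisfies

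$$\ell_t^2\ge16^{-d}d^{-11}\qquad\text{for all }t<8^dd^{-6}.$$

**Remarks.** **(i)** Part (i) matches the rate $T^{-2}$ in Theorem 2. **(ii)** In part (ii), $m=p=\kappa=1$. A general bound $L\cdot\operatorname{poly}(n,m,\kappa,L/\theta,1/p)\,T^{-a}$ would give $16^{-d}\le d^{O(1)}8^{-ad}$. Hence $a\le4/3$.

## 8. Conclusions

The worst-case exponent of the decomposition algorithm is $4/3$ for bounds with polynomial constants that hold for all $k$, and it is $2$ in fixed dimension. The iterates converge linearly with no boundedness assumption. Our example for $4/3$ uses $k=n$. For a fixed small $k$, we have shown only that the best exponent with a polynomial constant lies in $[4/3,2]$.

# Appendix

## A. Proof of Theorem 1

**Step 1: counting levels.** The sequence $\rho_t$ is nonincreasing. So an interval of length $l$ contains $\rho_t$ for at most $1+l/u$ of the iterations with $\Delta_t\ge u$.

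Let $Z\subset[\lambda_1,\lambda_n]$ be a nonempty set of at most $q$ points, and put $\delta_t=\operatorname{dist}(\rho_t,Z)\le L$. For $h>0$,

$$\#\{t:\delta_t<h,\ \Delta_t\ge\epsilon\}\le q(1+2h/\epsilon),\tag{6}$$

$$\#\{t:\delta_t\ge h,\ \Delta_t\ge c\delta_t^2\}\le\frac{8q}{ch}\qquad(0<c\le1/L),\tag{7}$$

$$\#\{t:\delta_t\ge h,\ \Delta_t\ge c\delta_t\}\le\frac{4qH(h)}c\qquad(0<c\le1,\ h\le L).\tag{8}$$

Bound (6) is immediate. For the other two, fix $i\ge0$ with $2^ih\le L$. The levels whose distance from $Z$ lies in $[2^ih,2^{i+1}h)$ are covered by $2q$ intervals of length $2^ih$. Each interval contributes at most $2/(c2^ih)$ to (7) and at most $2/c$ to (8). Sum over $i$.

**Step 2: work per support.** Let $S_t$ be the lexicographically first set of size $s$ containing $\operatorname{supp}x^t$. For a set $I$ of levels, consider the iterations with $\rho_t\in I$. Let $V_I$ be the number of distinct sets $S_t$ among them. Let $N_I$ be the number of them with $\Delta_t\ge\epsilon$. Put $\delta'_t=\operatorname{dist}(\rho_t,\Lambda_{S_t})$.

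Apply (6) to each visited set. The iterations with $\delta'_t<h$ contribute at most $V_Is(1+2h/\epsilon)$ to $N_I$.

A 1-good iteration has $\Delta_t\ge\alpha(\delta'_t)^2$, by (2) and Lemma 2(i). By (7), at most $8sV_I/(\alpha h)$ such iterations have $\rho_t\in I$ and $\delta'_t\ge h$. These two conditions are determined before $B^t$ is drawn. So the expected number of all iterations satisfying them is at most $8s\,\mathbb EV_I/(p\alpha h)$.

Choosing $h=(\epsilon/(p\alpha))^{1/2}$ gives

$$\mathbb EN_I\lesssim sQ^{1/2}\,\mathbb EV_I.\tag{9}$$

Since $V_{\mathbb R}\le\binom ns$, part (ii) follows.

**Step 3: number of supports.** Take a new threshold $h>0$, and let

$$I=\{\rho\in[\lambda_1,\lambda_n]:\operatorname{dist}(\rho,\Lambda)\ge h\}.$$

This set consists of fewer than $n$ intervals, and the iterations in each are consecutive. Hence $V_I$ is at most $n$ plus the number of support changes made with $\rho_t\in I$. Lemma 3 gives

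$$\mathbb EV_I\le n+\tfrac1p\,\mathbb E\,\#\{t:\rho_t\in I,\ \Delta_t\ge\beta v(\rho_t)\}.\tag{10}$$

By (7), $\mathbb EV_I\lesssim nP/h$. Here we used that $P\ge L$ and that $I$ is empty for $h>L$. Using (6) outside $I$ and (9) inside it,

$$\mathbb EN(\epsilon)\lesssim n+\frac{nh}\epsilon+\frac{nsPQ^{1/2}}h.$$

Take $h^2=\epsilon sPQ^{1/2}$. Since $sP/\epsilon=n(L/\theta)Q$, part (i) follows.

**Step 4: gaps.** In part (iii), $v(\rho)\ge\frac\Gamma2\operatorname{dist}(\rho,\Lambda)$. Take $h=\epsilon$ in Step 3. Then (8) and (10) give $\mathbb EV_I\lesssim nPH(\epsilon)/\Gamma$. Bounds (6) and (9) complete the proof.

In part (iv), Cauchy interlacing shows that all eigenvalues of $(A_{SS},C_{SS})$ other than the smallest are at least $\lambda_2$. Hence

$$v_S(\rho_t)\ge\gamma(\rho_t-\min\Lambda_S)\qquad\text{for every }S\supseteq\operatorname{supp}x^t.$$

Put $h=\max\{\epsilon,f^*-\lambda_1\}$ and $I=[\lambda_1+h,\infty)$, so that $N(\epsilon)=N_I$. Now $I$ is a single interval, and (10) holds with $1$ in place of $n$. Bound (8) with $Z=\{\lambda_1\}$ gives $\mathbb EV_I\lesssim PH(h)/\gamma$.

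Repeat Step 2 with $Z=\{\min\Lambda_S\}$, threshold $\epsilon$, and (8) in place of (7). This gives $\mathbb EN_I\lesssim H(\epsilon)\,\mathbb EV_I/(p\alpha\gamma)$, which proves (iv). ∎

## B. Proof of Theorem 2

Parts (i) and (ii) of Theorem 1 have the form $\mathbb EN(u)\le K(L/u)^a$, with $K\ge1$ and $a\in\{3/4,1/2\}$. This also holds for $u>L$, where $N(u)=0$.

Fix $\epsilon\in(0,L]$. If $\mathcal E_t\ge\epsilon$, then $\mathbb E_t\min\{\Delta_t,m\epsilon\}\ge\epsilon$. Indeed, either one of the at most $m$ equally likely outcomes has $\Delta_t\ge m\epsilon$, or the truncation has no effect. Therefore

$$\mathbb E\,\#\{t:\mathcal E_t\ge\epsilon\}\le\frac1\epsilon\int_0^{m\epsilon}\mathbb EN(u)\,du\le D(\epsilon)\triangleq4Km^{1-a}(L/\epsilon)^a.$$

By Markov's inequality, the first $\lceil2D(\epsilon)\rceil$ iterations all have $\mathcal E_t\ge\epsilon$ with probability at most $1/2$. The constant $K$ does not depend on the starting point, so the same holds conditionally for each later stretch of this length. Thus

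$$\mathbb P\Big(\min_{t<T}\mathcal E_t\ge\epsilon\Big)\le2\cdot2^{-T/(3D(\epsilon))}.$$

The probability is zero for $\epsilon>L$. Integrating over $\epsilon$ gives

$$\mathbb E\min_{t<T}\mathcal E_t\lesssim L\,(Km^{1-a}/T)^{1/a}.$$

Substitute the two pairs $(K,a)$. ∎

## C. Proof of Theorem 3

**(i)** Let $\bar\rho=\lim\rho_t$ and $\varepsilon_t=\rho_t-\bar\rho$. If some $\varepsilon_t$ is zero, (2) shows that the sequence is constant from then on.

Otherwise, for large $t$, the interval $(\bar\rho,\bar\rho+2\varepsilon_t]$ misses the finite set $\bigcup_{|S|=s}\Lambda_S$. The two factors of $v_{S_t}(\rho_t)$ are then at least $\varepsilon_t$, and their sum is at least $\gamma_*$. So $v_{S_t}(\rho_t)\ge\varepsilon_t(\gamma_*-\varepsilon_t)$. By Lemma 2(i), each 1-good iteration satisfies

$$\varepsilon_{t+1}\le(1-\alpha\gamma_*+o(1))\,\varepsilon_t.$$

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the 1-good iterations almost surely have lower density at least $p_1$. Since $\ell_t^2\le\varepsilon_t/\theta_t$ and $\log\theta_t=o(t)$,

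$$\limsup\ell_t^{1/t}\le\exp(-p_1\alpha\gamma_*/2).$$

The positive ratios $\|x^t\|_C/\|x^{t+1}\|_C$ differ from 1 by at most $\ell_t$, which is summable. Hence $\|x^t\|_C$ has a finite positive limit, and $\|x^{t+1}-x^t\|=O(\ell_t)$. Summing the tail proves (i).

**(ii)** Almost surely there are infinitely many $j$-good iterations. Along them, $G_j^{\theta_t}(x^t)\le2\Delta_t\to0$.

Let $y\in\Omega$ agree with $\bar x$ outside a set $B$. Assume $|B|\le j$ if $\|\bar x\|_0=s$, and $|B|\le j/2$ otherwise. For large $t$, the support of $x^t$ contains that of $\bar x$. Put $Z_t=\operatorname{supp}x^t\setminus(B\cup\operatorname{supp}\bar x)$, which is empty if $\|\bar x\|_0=s$.

Form $y^t$ from $x^t$ by copying $y$ on $B$ and setting $\min\{|B|,|Z_t|\}$ entries in $Z_t$ to zero. Either $y^t$ has the same support as $y$, or at least as many entries were removed as added. So $y^t$ is feasible. It differs from $x^t$ in at most $j$ places and tends to $y$. Taking limits in

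$$f(x^t)-\Phi_{\theta_t}(y^t;x^t)\le G_j^{\theta_t}(x^t)$$

gives $f(\bar x)\le\Phi_{\bar\theta}(y;\bar x)$, as required. Finally, if $\|\bar x\|_0<s$, then $G_1^{\bar\theta}(\bar x)=0$. Lemma 2(i) then shows that the whole residual vanishes. ∎

## D. Proof of Theorem 4(i)

Put $\delta=\theta/(40T)$, $x^0=e_1+e_2$ and

$$A=\delta e_2e_2^T+c(e_2e_3^T+e_3e_2^T).$$

Take $c=\theta/40$ if $s=2<n$, and omit the second term otherwise. In both cases $W<\theta/16$. In the first case the distinct eigenvalues are at least $c/2$ apart.

We show by induction that $\rho_t=\delta(x_2^t)^2/\|x^t\|^2\in[\delta/4,\delta/2]$ for $t\le T$, and that in the first case the support stays $\{1,2\}$. In that case the induction hypothesis gives $\tau\ge1/2$, so (5) forbids a support change.

Let $\psi$ be the angle between $x^t$ and $x^{t+1}$. Then $\Delta_t\le\delta\sin\psi\le\delta\ell_t$. With (2), this gives $\Delta_t\le\delta^2/\theta$. The first $T$ steps therefore lower $f$ by at most $\delta/40$, which closes the induction.

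At these iterates $r_2^2=(\delta-\rho_t)^2\rho_t/\delta\ge\delta^2/16$. With probability $k/n$ we have $2\in B^t$. In that event Lemma 2(i) gives $\Delta_t\ge\delta^2/(144\theta)$, and so $\ell_t\ge\Delta_t/\delta\gtrsim1/T$. ∎

## E. Proof of Theorem 4(ii)

We use the reflection recursion of the Klee–Minty cube [12], with equal gains along the path as in [13]. A slow variable $y$ must cross an interval once for each value of a counter. We use two counters, so that their large contribution to the numerator is nearly proportional to the denominator. Notation is local to this section, and asymptotics are uniform as $d\to\infty$.

### E.1. The instance

Put

$$J=2^d,\quad R=2^{-d}d^{-2},\quad\theta=d,\quad M=d^5,\quad K=d^{12},\quad w=d^{-4},\quad\xi=d^{-5}.$$

Write $x=(a_1,a_2,Ru)$. For each counter $c\in\{1,2\}$, level $i\in\{1,\dots,d\}$ and sign $\pm$, the vector $u$ has a *group* of $d+1-i$ entries. The first entry of the group is $u_{c,i}^\pm$. Thus $n=2+2d(d+1)$. Set $s=2+d(d+1)$ and

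$$y=M(a_1-a_2)/2,\qquad z_{c,0}=y,\qquad z_{c,i}=u_{c,i}^+-u_{c,i}^-.$$

Let $g(x)$ be the vector consisting of the linear forms

$$u_{c,i}^++u_{c,i}^--z_{c,i-1}-2^{i-1}a_c$$

and the differences between each entry of $u$ and the first entry of its group. Define

$$x^TAx=R^2q(x)+KR^2\|g(x)\|^2,\qquad q=a_1z_{1,d}+a_2z_{2,d}-y^2/2.$$

The coefficients of $Rg(x)$ are bounded, so $L=d^{O(1)}$.

Split $f=f_0+\pi$ according to the two terms, with $\pi\ge0$. The matrix $A_0$ of the first term has norm $O(R)$. Hence $|f_0(x)-f_0(x')|=O(R\sin\psi)$, where $\psi$ is the angle between the two points.

The algorithm commutes with scaling, so we normalize points by $a_1+a_2=2$. Then $a_{1,2}=1\pm y/M$. For normalized points of norm at most 2, the quantities $\sin\psi$ and $\|x-x'\|$ agree up to absolute factors.

### E.2. Ideal points

Let $|y|\le1-w/2$. At each level of each counter, choose one group and set the other to zero. Solving $g=0$ gives an *ideal point* $\hat x$.

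By induction, $|z_{c,i}|\le2^ia_c-(a_c-|y|)$. So the chosen entries are positive, and

$$|z_{c,i}|=z_{c,i-1}+2^{i-1}a_c.\tag{11}$$

We need three consequences of this recursion.

**(a)** The $J$ choices for counter $c$ can be indexed by $j_c\in\{0,\dots,J-1\}$ so that

$$z_{c,d}=(J-1-2j_c)a_c+(-1)^{j_c}y.\tag{12}$$

Indeed, at level $i$ the plus sign keeps the index $j$, and the minus sign replaces it by $2^i-1-j$.

**(b)** Each counter has at most one level $i\geq1$ with $|z_{c,i}|<1/2$. Indeed, for such a level, (11) gives $|z_{c,l}|=2^la_c-|z_{c,i}|>1/2$ for $1\le l<i$.

**(c)** For fixed $a_c$, reading (11) downwards shows that every entry of counter $c$ is a 1-Lipschitz function of $z_{c,d}$. These entries form a vector $a_cU_{j_c}+yV_{j_c}$, where

$$\|U_j\|_\infty\le J,\qquad\|V_j\|_\infty\le1,\qquad\|U_{j+1}-U_j\|_\infty\le2.$$

Since $nR^2J^2=o(1)$, we have $\|\hat x\|^2=2+o(1)$. Put $F=2f/R^2$. We claim that, for $|j_1-j_2|\le1$,

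$$\partial_yF(\hat x)=(-1)^{j_1}+(-1)^{j_2}-y+o(1).\tag{13}$$

By (12), $q=(J-1-2j_1)\|a\|^2+q_1$, where

$$q_1=2(j_1-j_2)a_2^2+\sum_c(-1)^{j_c}a_cy-y^2/2.$$

By (c), $\|u\|^2=\|U_{j_1}\|^2\|a\|^2+q_2$, where $q_2$ and $\partial_yq_2$ are $O(nJ)$. Thus

$$F(\hat x)=2\,\frac{J-1-2j_1+q_1/\|a\|^2}{1+R^2\|U_{j_1}\|^2+R^2q_2/\|a\|^2}.$$

The denominator is $1+o(1)$, and its derivative contributes $O(J\cdot R^2nJ)=o(1)$. Differentiating the numerator gives (13).

Next, raise $j_c$ from $j$ to $j+1$ at fixed $y$, and put $\mu=2(a_c+(-1)^jy)$. The quantity $q=O(J)$ falls by $a_c\mu$. By (c), $\|\hat x\|^2$ changes by $O(R^2nJ\mu)$. Hence

$$F\text{ falls by }(1+o(1))\mu,\qquad\hat x\text{ moves by at most }R\sqrt n\,\mu.\tag{14}$$

### E.3. One iteration

Call $x$ *regular* if it has the same $a$ and the same support as an ideal point $\hat x$, with $\|x-\hat x\|\le R\xi$ and $\pi(x)\le R^2\xi$. Then $F(x)=F(\hat x)+O(\xi)$, and $x$ inherits the indices $j_1,j_2$.

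**Lemma 4.** Let $x$ be regular with $|y|\le1-w$. The subproblem at $x$ has a solution. Every solution $x'$, once normalized, is regular and satisfies $\|x'-x\|=O(R/d)$. An index can change only between consecutive values $j$ and $j+1$, and only when $(-1)^jy=-1+o(1)$.

*Proof.* We have $\Phi_\theta(x';x)\ge f(x')+\theta\sin^2\psi$. Equality holds for a suitable scaling of $x'$ unless $x'\perp x$. The right side has a minimizer $x'$ on $\Omega$, by compactness of the feasible unit vectors. Comparing it with $x$ gives

$$\theta\sin^2\psi+\pi(x')\le R^2\xi+O(R\sin\psi).$$

So $\sin\psi=O(R/d)$. The exact solutions are therefore these minimizers, suitably scaled, and $\ell_t=\sin\psi$. After normalization, $\|x'-x\|=O(R/d)$ and $\nu\triangleq\|g(x')\|=O(d^{-6})$.

*Support.* Call a group of $x'$ *full* if it has no zero entry. The first entry of any other group has magnitude at most $\nu$.

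Suppose that level $i$ of counter $c$ has no full group. Then $z_{c,i}(\hat x)=o(1)$, so by (b) it is the only such level of that counter. Suppose also that every lower level has exactly one full group. Then $|z'_{c,l}|\le|z'_{c,l-1}|+2^{l-1}a'_c+3\nu$ for $l<i$. Summing gives

$$u'^+_{c,i}+u'^-_{c,i}\ge a'_c-|y'|-O(d\nu)\ge w/2,$$

which is a contradiction. So some lower level has two full groups. Lower levels have larger groups, so this counter has more than $d(d+1)/2$ nonzero entries.

Thus each counter has at least $d(d+1)/2$ nonzero entries. Equality requires one full group and one zero group at each level. Since $a'_1,a'_2\ne0$, the sparsity budget forces equality for both counters. So $x'$ has the support of an ideal point $\hat x'$ with the same $a'$.

*Regularity.* Errors in the recursion add up over the $d$ levels, so $\|x'-\hat x'\|=O(R\sqrt n\,d\nu)=O(Rd^2\nu)$. Between these two points, $f_0+\theta\sin^2\psi$ changes by $O(R\|x'-\hat x'\|)$. Since $\pi(\hat x')=0$, optimality of $x'$ gives $KR^2\nu^2\lesssim R^2d^2\nu$. Hence $\nu=O(d^{-10})$, and $x'$ is regular.

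*Indices.* Both $z_{c,d}(\hat x')-z_{c,d}(\hat x)$ and $J(a'_c-a_c)$ are $o(1)$. The last claim now follows from (12). ∎

### E.4. Phases

Start at the ideal point with $j_1=j_2=0$ and $y=0$. For $0\le j\le J-2$, *phase $j$* starts at a regular iterate with $j_1=j_2=j$ and $|y|\le w$. It ends at the first iterate with $j_1=j_2=j+1$ and $|y|\le w$.

Put $\eta=(-1)^jy$, and let $b$ be the number of indices equal to $j+1$. We claim that every iterate of the phase is regular and satisfies

$$j_1,j_2\in\{j,j+1\},\qquad-1+w\le\eta\le\tfrac1{10},\qquad\eta\le-\tfrac12\ \text{ if }b=1.\tag{15}$$

Assume this up to the current iterate. By Lemma 4, the next iterate is regular, its indices lie in $\{j,j+1\}$, and $\eta$ moves by $O(MR)=o(w^2)$. Let $F_j$ be the value of $F$ at the start of the phase. By (13) and (14), all these iterates satisfy

$$F=F_j+h_b(\eta)+o(1),\qquad h_b(\eta)\triangleq2\eta-\eta^2/2-2b(1+\eta).$$

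In particular, $F$ has fallen by $O(1)$ during the phase.

*Upper bounds on $\eta$.* If $b=0$, monotonicity of $F$ gives $\eta\le o(1)$. If $b\ge1$, an index has changed at $\eta=-1+o(1)$, where all three functions $h_b$ equal $-5/2+o(1)$. For $b=1$, monotonicity then gives $\eta^2\ge1-o(1)$, so $\eta\le-1/2$. For $b=2$, the phase ends before $\eta$ can pass through $[-w,w]$.

*Lower bound on $\eta$.* Consider an iterate with $b\le1$ and $-1+w\le\eta\le-1+2w$. The ideal point with one more index raised is a candidate in the subproblem, and it has $2w-o(w)\le\mu\le5w$. By (14), its proximal cost is $O(\theta R^2nw^2)=o(R^2w)$. So the step lowers $F$ by at least $w$.

There are therefore $O(1/w)$ such steps, and together they move $\eta$ by $o(w)$. Hence $\eta\ge-1+2w-o(w)$ up to and including the first iterate with $b=2$.

After that, $b$ cannot decrease, since by (14) this would raise $F$. For $b=2$, the slope of $F(\hat x)$ in $\eta$ is at most $-1/2$. So $\eta$ never falls more than $O(\xi)=o(w)$ below its value at that first iterate. This proves (15).

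### E.5. Step sizes and phase lengths

Let $x'$ be an iterate produced during a phase, and put $\zeta=\partial_y\hat x'$. Then $\|\zeta\|\le1$, $g(\zeta)=0$ and $\operatorname{supp}\zeta\subseteq\operatorname{supp}x'$. Therefore

$$\partial_\zeta f(x')=\frac{2\zeta^T(A_0-f(x')I)x'}{\|x'\|^2}.$$

The same formula holds at $\hat x'$. By (15), $|h_b'(\eta)|\ge1/2$, so (13) gives $|\partial_\zeta f(\hat x')|\gtrsim R^2$. By regularity, the two numerators differ by $O(R^2\xi)$. Hence $|\partial_\zeta f(x')|\gtrsim R^2$.

At the minimizer $x'$, this derivative cancels that of $\theta\sin^2\psi$, which is $O(\theta\sin\psi)$. Thus every step satisfies

$$\ell_t^2\gtrsim R^4/\theta^2=16^{-d}d^{-10}.$$

In particular, by (2), each phase ends.

During a phase, $\eta$ travels from $o(1)$ to $-1+o(1)$, so $\sum\ell_t\gtrsim1/M$. By (2), $\theta\sum\ell_t^2=O(R^2)$. By the Cauchy–Schwarz inequality, the phase has $\gtrsim\theta/(M^2R^2)=4^dd^{-5}$ iterations. The $J-1$ phases together have $\gtrsim8^dd^{-5}$ iterations. For large $d$, these two estimates prove the theorem. ∎
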